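\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\T{^{\mathrm T}}
\def\tr{\operatorname{tr}}
\def\Reg{\operatorname{Reg}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\qed{\hfill$\blacksquare$}

\title{Minimax surrogate-assisted sampling for risk prediction without a correct model: a two-thirds rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When responses are expensive, risk prediction models are commonly trained by sampling records in proportion to the square root of a leverage score and fitting with inverse probability weights. We ask what the best use of the budget is when the model may be wrong. There are $N$ records with a positive-only surrogate of sensitivity at least $\kappa$, a fixed fraction $C/N$ of the responses may be measured sequentially, and the goal is to match the expected cross-entropy of the best member of a smooth $d$-dimensional model. We determine the asymptotic minimax regret, including its constant, over all sampling schemes and all predictors, with no assumption on the true risk. A two-step procedure attains it. We then solve the resulting design problem up to universal constants: the regret is of order $d/N+(1-\kappa)L^2/C$, where $L$ measures how much Fisher information lies outside small subgroups. Sampling in proportion to the two-thirds power of a leverage score is always optimal up to a logarithm of the gain over uniform sampling, and no other exponent in $(0,1]$ has this property. The gain can be as large as the square of the gain from the square-root rule. For a rare outcome with a Gaussian risk score, it is the $4/3$ power of that gain.
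\end{abstract}

\section{Introduction}

Health systems hold covariates and diagnostic codes for very many patients, but can afford expert review of only a few charts. A code often confirms a case, while its absence says little. An investigator who wants a risk score must therefore choose which uncoded charts to review, and how to turn the reviewed charts into predictions.

The usual answer is a square-root rule. Records are sampled in proportion to the square root of a leverage or influence score, and the model is fitted with inverse probability weights. Such rules have been derived for active learning \citep{wiens,kanamori,bach}, for subsampling \citep{wang}, and under measurement constraints \citep{zhang}. For positive-only surrogates, \citet{park} show that a square-root rule minimizes the leading term of the expected cross-entropy. They compare independent sampling designs followed by the weighted fit, and they take the model to be correct.

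If the model is trusted, however, weighting is unnecessary, and other designs do better \citep{chaudhuri,ge}. Weights are used because the model may be wrong: they make the fit converge to the best member of the model in the target population \citep{shimodaira}. The question behind this practice is therefore how many measurements are needed to predict as well as that best member, whatever the true risk is. The predictor need not itself belong to the model. Under uniform sampling, leaving the model is known to remove the cost of misspecification \citep{grunwald,foster,mourtada}. Under non-uniform sampling, \citet{ge} show that the weighted fit is minimax among parameter estimators in certain misspecified problems, and \citet{zhangxie} average fits with tempered weights. We know of no published result that identifies the optimal design when both the true risk and the predictor are unrestricted.

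We solve this problem in three parts. First, we find the exact asymptotic minimax regret over all sequential sampling schemes and all predictors, and give a two-step procedure that attains it uniformly over all response laws. Second, we evaluate this regret up to universal constants for every model and covariate law, with an explicit design. Third, we show that the exponent $1/2$ of the usual rule should be replaced by $2/3$. The improvement over every procedure that reports a fitted member of the model can be arbitrarily large.

Section~\ref{sec:methods} presents the procedure and the theorems. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material.

\section{Proposed methods}\label{sec:methods}

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
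\midrule
$Z,\ S,\ Y$ & Covariates, surrogate and response, with $S\le Y$\\
$\eta,\ q$ & $\Pr(Y=1\mid Z)$ and $\Pr(S=1\mid Z)$\\
$\kappa$ & Known lower bound on the sensitivity $q/\eta$\\
$C=cN$ & Measurement budget\\
$f_\beta,\ p_\beta$ & Log-odds and risk under the working model\\
$u,\ a=|u|^2$ & Standardized gradient and leverage\\
$\pi,\ w$ & Review probability when $S=0$, and its variance inflation\\
$V^*,\ W^*$ & Regret constants for arbitrary and for plug-in predictors\\
$\varpi$ & The number $3.14159\ldots$\\
\bottomrule
\end{tabular}
\caption{Main notation}\label{tab:symbols}
\end{table}

Table~\ref{tab:symbols} collects the notation. Throughout, $Z'$ is an independent copy of $Z$, and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Risk prediction without a correct model}

Let $(Z_i,S_i,Y_i)$, $i=1,\dots,N$, be independent and identically distributed, with $Z_i\sim P$ and binary $S_i\le Y_i$. Fix $\kappa\in[0,1)$ and $c\in(0,1]$. The class $\mathcal P_\kappa$ consists of all laws with covariate distribution $P$ and
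\[
0\le\eta\le1,\qquad \kappa\eta\le q\le\eta .
\]
The functions $\eta$ and $q$ are only required to be measurable. The case $\kappa=0$ covers studies without a surrogate.

A \emph{procedure} sees all $(Z_i,S_i)$ and reveals at most $C=cN$ responses. Each choice may be randomized and may depend on everything seen so far. The procedure returns a log-odds function $\wh f(z)$. Given a working model $p_\beta=\operatorname{expit}(f_\beta)$, $\beta\in\Theta$, its regret is
\[
\Reg=\E Q(\wh f)-Q(f_{\beta^*}),\qquad
Q(f)=\E\big[\log\{1+e^{f(Z)}\}-\eta(Z)f(Z)\big],
\]
where $\beta^*$ minimizes $Q(f_\beta)$ over $\Theta$. We call a procedure \emph{plug-in} if $\wh f=f_{\wh\beta}$ for some $\wh\beta\in\Theta$. Our conditions concern only the working model.

\begin{enumerate}
\item[(C1)] $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $f_\beta(z)$ is three times continuously differentiable in $\beta$, and it and these derivatives are bounded uniformly in $(z,\beta)$.
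\item[(C2)] For some $\lambda>0$, $\E\{f_\beta(Z)-f_{\beta'}(Z)\}^2\ge\lambda|\beta-\beta'|^2$ for all $\beta,\beta'\in\Theta$.
\end{enumerate}

At a given $\beta$, write
\[
p=p_\beta,\quad v=p(1-p),\quad \phi=\nabla_\beta f_\beta,\quad D=\E(v\phi\phi\T),\quad u=v^{1/2}D^{-1/2}\phi,\quad a=|u|^2 .
\]
Thus $\E(uu\T)=I$ and $\E a=d$. A \emph{design} is a function $\pi(z)\in[0,1]$, the probability of reviewing a record with $S=0$. With $\delta$ the review indicator, define
\begin{equation}\label{eq:pseudo}
\gamma=\frac{1-\kappa}{1-\kappa p},\qquad
\wt Y=S+(1-S)\Big\{\gamma p+\frac{\delta}{\pi}(Y-\gamma p)\Big\},\qquad
w=1-\gamma+\frac{\gamma}{\pi}.
\end{equation}
Here $\wt Y$ is the augmented pseudo-response of \citet{robins}. Its conditional mean is $\eta$. If $\eta=p$ and $q=\kappa p$, its conditional variance is $vw$.

For a function $w$ with values in $(0,\infty]$, put
\begin{equation}\label{eq:V}
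V(w)=\frac2\varpi\int_0^\infty\big\{-\log\det(I-R_s)-\tr R_s\big\}\,ds,\qquad
R_s=\E\Big(\frac{w^2}{w^2+s^2}\,uu\T\Big).
\end{equation}
We write $V(\beta,\pi)$ when $w$ is given by \eqref{eq:pseudo}. A design is \emph{feasible} if $\E\{(1-\kappa p)\pi\}\le c$. Define
\[
V^*(\beta)=\inf_{\pi\text{ feasible}}V(\beta,\pi),\qquad
W^*(\beta)=\inf_{\pi\text{ feasible}}\E(aw).
\]
Without a surrogate, $\E(aw)=\E(a/\pi)$ is the criterion of \citet{park}, and $W^*$ is the value of their square-root rule.

\subsection{Minimax sampling and prediction}

The proposed predictor combines a family of fits. Evaluate $p,v,\phi,w$ at a pilot estimate $\wt\beta$. For $s\in[0,\infty]$, let $\omega_s=(1+s^2)/(w^2+s^2)$, with $\omega_\infty=1$, and compute from the records outside the pilot
\begin{equation}\label{eq:bs}
\wh b_s=\Big\{\sum_i(\omega_sv\phi\phi\T)(Z_i)\Big\}^{-1}\sum_i(\omega_s\phi)(Z_i)\{\wt Y_i-p(Z_i)\}.
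\end{equation}
Set $\wh b_s=0$ if the matrix is singular or the result has norm above one. The value $s=\infty$ gives the fully weighted scoring step, and smaller $s$ discounts thinly sampled records. Let $\mu_w(ds)=(2/\varpi)\,w(w^2+s^2)^{-1}ds$ be the half-Cauchy law of scale $w$. We predict with
\begin{equation}\label{eq:pred}
\wh f(z)=f_{\wt\beta}(z)+\phi(z)\T\Big\{(1-\varepsilon)\int_0^\infty\wh b_s\,\mu_{w(z)}(ds)+\varepsilon\,\wh b_\infty\Big\},
\end{equation}
where $\varepsilon>0$ is small. The mixing law depends on the patient. As a result, noise from a thinly sampled group has little effect on predictions for a well sampled group.

To guard against gross misspecification, we use a finite partition of the covariate space. On each cell, $f_\beta$ and its first two derivatives vary by at most $\tau^2$, uniformly in $\beta$. Such a partition exists by (C1) and the Arzel\`a--Ascoli theorem. Algorithm~\ref{alg} gives the whole procedure, which does not require knowledge of $P$.

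\begin{algorithm}[t]
\caption{Two-step minimax procedure}\label{alg}
\textbf{Input}: the records $(Z_i,S_i)$, the budget $cN$, and small constants $\alpha<c/4$, $\varepsilon$, $\tau$.
\begin{enumerate}
\item[(a)] Review the first $\lfloor\alpha N\rfloor$ records, and let $\wt Q$ be their empirical cross-entropy. Let $\wt\beta$ minimize $\wt Q(f_\beta)$ over $\Theta$. Let $f^\circ$ minimize $\wt Q$ over cellwise constant functions bounded by $2\log(1/\tau)$.
\item[(b)] If $\wt Q(f^\circ)<\wt Q(f_{\wt\beta})-2\tau^2$, return $f^\circ$.
\item[(c)] Let $\wh\pi$ minimize $V(\wt\beta,\pi)$ over cellwise constant $\pi\in[\alpha c,1]$ with $\E\{(1-\kappa p_{\wt\beta})\pi\}\le c-2\alpha$. All expectations in this step use the pilot covariates.
\item[(d)] Review the remaining records with $S_i=0$ independently, with probabilities $\wh\pi(Z_i)$, and return \eqref{eq:pred}. If the budget would be exceeded, stop and return $f_{\wt\beta}$.
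\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
Assume (C1)--(C2). For every $\zeta>0$ there are $\alpha,\varepsilon,\tau$ such that Algorithm~\ref{alg} satisfies
\[
\limsup_{N\to\infty}\ \sup_{\mathcal P_\kappa}\Big\{N\Reg-\tfrac12V^*(\beta^*)\Big\}\le\zeta .
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Assume (C1)--(C2), and let $\beta$ be interior to $\Theta$. Let $\mathcal P_N(\beta)$ consist of the laws in $\mathcal P_\kappa$ with $\sup_z|\eta-p_\beta|\le N^{-1/2}\log N$. Every sequence of procedures, even one that knows $P$ and $\beta$, satisfies
\[
\liminf_{N\to\infty}\ \sup_{\mathcal P_N(\beta)}N\Reg\ge\tfrac12V^*(\beta).
\]
For plug-in procedures the bound holds with $W^*(\beta)$ in place of $V^*(\beta)$. For procedures that sample independently from a prescribed design $\pi$, it holds with $V(\beta,\pi)$.
\end{theorem}

\begin{remark}
The function $V^*$ is continuous (Section~\ref{sm:upper}), so the two theorems give
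\[
\lim_{N\to\infty}N\inf_{\rm procedures}\ \sup_{\mathcal P_\kappa}\Reg=\tfrac12\max_{\beta\in\Theta}V^*(\beta).
\]
The bounds also match near each interior $\beta$ separately. In particular, further rounds of review cannot improve on two.
\end{remark}

\subsection{The two-thirds rule}

We now solve the design problem at a fixed $\beta$. Put $\bar c=c/(1-\kappa)$. An \emph{intensity} is a function $\xi\ge0$ with $\E\xi\le\bar c$. It defines the feasible design $\pi_\xi=\min(1,\gamma\xi)$, and every feasible design has this form. For $j\ge0$, let
\[
e_j=\min\Big\{\big\|\E\{(1-g)uu\T\}\big\|_F:\ 0\le g\le1,\ \E g\le2^{-j}\Big\},\qquad
L=\sum_{j\ge1}2^{-j/2}e_j .
\]
Thus $e_j$ is the standardized information left outside the best subgroup of size $2^{-j}$. By weak$^*$ compactness, the minimum is attained at some $g_j$. We take $g_0=1$, so that $e_0=0$.

\begin{theorem}\label{th:law}
Under (C1)--(C2),
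\[
\max\Big(d,\frac{L^2}{94\,\bar c}\Big)\le V^*\le2d+\frac{32L^2}{\bar c}.
\]
The upper bound is achieved by the intensity $\xi=(\bar c/2L)\sum_{j\ge1}2^{j/2}e_j\,g_{j-1}$. In comparison,
\[
\max\Big\{d,\frac{(\E a^{1/2})^2}{\bar c}\Big\}\le W^*\le d+\frac{(\E a^{1/2})^2}{\bar c}.
\]
\end{theorem}

The minimax regret near $\beta$ is therefore of order $d/N+(1-\kappa)L^2/C$, with constants that do not depend on the model, the dimension or $P$. The first term is the cost of having only $N$ records. In the second, the surrogate multiplies the budget by $1/(1-\kappa)$. A constant intensity gives $d$ in place of $L^2$, so $d/L^2$ is the gain from optimal sampling, up to constants.

A simpler design loses little. Write $a_B=u\T Bu$, and define
\[
M=\max\big\{(\E a_B^{2/3})^3:\ B\succeq0,\ \|B\|_F=1\big\}.
\]

\begin{theorem}\label{th:rule}
Assume (C1)--(C2). Let $B$ attain $M$, and take $\xi=\bar c\,a_B^{2/3}/\E a_B^{2/3}$. Then $V(\beta,\pi_\xi)\le2d+2M/\bar c$. Moreover,
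\begin{equation}\label{eq:compare}
M\le125\,L^2\big\lceil\log_2(2+d/L^2)\big\rceil,\qquad
M\le(\E a^{1/2})^2,\qquad
L^2\ge\frac{(\E a^{1/2})^4}{6d}.
\end{equation}
Consequently $V(\beta,\pi_\xi)\le K_0\log(2+d/L^2)\,V^*(\beta)$ for a universal constant $K_0$.
\end{theorem}

\begin{remark}
For $d=1$ the rule is $\xi\propto a^{2/3}$. In general, $B$ solves a concave program, whose optimality condition resembles that for the weights of \citet{lewis}. The gain of the square-root rule is $d/(\E a^{1/2})^2$. By the last inequality in \eqref{eq:compare}, the optimal gain is at most of the order of its square.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples use the recalibration model $f_\beta(z)=\beta+f_0(z)$, with $\Theta=[-1,1]$ and a bounded offset $f_0$, evaluated at $\beta=0$. Here $d=1$ and $a=v/\E v$.

\subsection{When the outcome is rare and the risk score is Gaussian}

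Let $Z$ be standard normal, truncated to $[-2\sigma,2\sigma]$, and choose $f_0$ so that $v(z)\propto e^{\sigma z}$. For a rare outcome $v\approx p$, so this describes a Gaussian log-risk with standard deviation $\sigma$.

\begin{proposition}\label{pr:gauss}
Let $\sigma\to\infty$ with $\bar c\le e^{-\sigma^2}$. Then
\[
\bar c\,W^*=e^{-\sigma^2/4+o(\sigma^2)},\qquad \bar c\,V^*=e^{-\sigma^2/3+o(\sigma^2)}.
\]
For fixed $\nu\in(0,1]$ and $\xi=\bar c\,a^\nu/\E a^\nu$,
\[
\bar c\,V(0,\pi_\xi)=\exp\Big[-\Big\{\frac13-\frac34\Big(\nu-\frac23\Big)^2\Big\}\sigma^2+o(\sigma^2)\Big].
\]
\end{proposition}

The optimal gain is thus the $4/3$ power of the best plug-in gain. Changing the predictor alone does not deliver it: with $\nu=1/2$, no predictor has an exponent above $5/16$. Every $\nu\ne2/3$ loses a power of the gain.

\subsection{When a small subgroup carries most of the information}

Let $\kappa=0$. Suppose $a$ is constant on each of two groups, the first containing a fraction $t$ of the population and a fraction $1-m$ of the total leverage. If $w$ equals $w_1$ and $w_2$ on the two groups, formula \eqref{eq:closed} below gives
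\[
V=(1+m)w_1+(2-m)w_2-2\{mw_1^2+(1-m)w_2^2\}^{1/2}.
\]
Take $t=0.01$, $m=0.2$ and $c\le0.02$. Uniform sampling has $cV=1$, and the square-root rule has $cW^*\approx0.286$. Spending half of the budget on each group gives $cV\approx0.046$, a further sixfold reduction.

If instead $t=m^2$ and $m\to0$, then $(\E a^{1/2})^2\sim m$. Also $L=O(m)$, because $e_j\le m$ when $2^{-j}\ge t$ and $e_j\le1$ always. The squared gain allowed by Theorem~\ref{th:rule} is therefore attained.

\section{Discussion}\label{sec:discussion}

The square-root rule belongs to the task of reporting a fitted model. When the task is to predict as well as the best such model, the optimal design and the attainable regret are different, and Theorems~\ref{th:upper}--\ref{th:rule} determine them.

As in \citet{park}, the statistical results take $d$ fixed and $C$ proportional to $N$, and they concern expected cross-entropy. Predictors outside a model can behave worse in high probability than in expectation \citep{audibert}, and we claim no deviation bound. The partition in Algorithm~\ref{alg} secures uniformity over all response laws, but it may be large, and we have not studied finite-sample performance. Non-asymptotic versions and sparse models remain open.

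\clearpage
\section*{Supplementary material}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Properties of the criterion}

Let $\|\cdot\|$ be the norm of $L^2(P)$, and let $\Pi h=u\T\E(uh)$ be the projection onto the span of the entries of $u$. We use the convention $0\cdot\infty=0$.

The integrand in \eqref{eq:V} is $\sum_k\ell\{r_k(s)\}$, where $r_k(s)$ are the ordered eigenvalues of $R_s$ and $\ell(r)=-\log(1-r)-r$ is increasing. Hence $V$ is monotone in $w$ and continuous along increasing sequences. Also $V(tw)=tV(w)$, and $V(1)=d$ by the identities
\begin{equation}\label{eq:ints}
\frac2\varpi\int_0^\infty\frac{ds}{x^2+s^2}=\frac1x,\qquad
\frac1\varpi\int_0^\infty\log\Big(1+\frac{x^2}{s^2}\Big)ds=x\qquad(x>0).
\end{equation}
If $w\le w_0$, then $R_s\preceq w_0^2(w_0^2+s^2)^{-1}I$, which gives an integrable bound on the integrand. Among problems with $w\le w_0$, $V$ is therefore a uniformly continuous function of $(R_s)_{s>0}$ in the supremum norm.

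For $w\ge1$, and for bounded vector functions $\psi$ of any finite length, define
\[
F(\psi,w)=\tr\big[\E(\psi\psi\T)\{I+\E(\psi\psi\T/w)\}^{-1}\big]-\E|\psi-\Pi\psi|^2,
\]
where $\Pi$ acts entrywise. For bounded $w\ge1$, let $A$ be the operator on $L^2(P)$ with kernel
\[
A(z,z')=\int_0^\infty u(z)\T\{\E(\omega_suu\T)\}^{-1}u(z')\,\omega_s(z')\,\mu_{w(z)}(ds).
\]

\begin{lemma}\label{lem:A}
(i) For bounded $w\ge1$ and every $h\in L^2(P)$,
\[
\|h-Ah\|=\|h-\Pi h\|,\qquad \E\{A(Z,Z')^2w(Z')\}=V(w).
\]
(ii) For $1\le w\le\infty$, $V(w)=\sup_\psi F(\psi,w)$. If $w$ takes finitely many finite values, it suffices to use $\psi$ with entries in the span of the functions $u_k1(w=t)$.
\end{lemma}

\noindent\emph{Proof.}
Suppose first that $w$ takes finitely many finite values. Let $\mathcal W$ be any finite-dimensional space of bounded functions that contains the entries of $u$ and is invariant under multiplication by $w$. Both $A$ and $\Pi$ preserve $\mathcal W$ and vanish on its orthogonal complement. In an orthonormal basis of $\mathcal W$, let $\Sigma$ represent multiplication by $w$, and let $(U,O)$ be an orthogonal matrix in which the columns of $U$ represent the entries of $u$. Put $\Sigma_0=O\T\Sigma O$ and $G=O\T\Sigma^2O$.

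For positive definite $X$, block inversion gives
\begin{gather*}
X^{-1}-X^{-1}U(U\T X^{-1}U)^{-1}U\T X^{-1}=O(O\T XO)^{-1}O\T,\\
\det(O\T XO)=\det X\,\det(U\T X^{-1}U).
\end{gather*}
Take $X=\Sigma^2+s^2I$ in the first identity, multiply on the left by $(2/\varpi)\Sigma$, and integrate using \eqref{eq:ints}. This yields
\[
I-A=\Sigma OG^{-1/2}O\T .
\]
Hence $(I-A)\T(I-A)=OO\T=I-\Pi$, which is the first claim. The map $I-A$ rotates least squares residuals, a device related to the residuals of \citet{theil}. Expanding the product also gives $\tr(A\Sigma A\T)=\tr\Sigma+\tr\Sigma_0-2\tr G^{1/2}$.

The determinant identity with $X=I+\Sigma^2/s^2$ and \eqref{eq:ints} give
\[
-\frac1\varpi\int_0^\infty\log\det(I-R_s)\,ds=\tr\Sigma-\tr G^{1/2},\qquad
\frac2\varpi\int_0^\infty\tr R_s\,ds=\tr\Sigma-\tr\Sigma_0 .
\]
Therefore
\begin{equation}\label{eq:closed}
V(w)=\tr\Sigma+\tr\Sigma_0-2\tr G^{1/2}=\tr(A\Sigma A\T),
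\end{equation}
which is the second claim.

For (ii), consider estimating $h\in\mathcal W$ from $y\sim N(h,\Sigma)$ with loss $\|\wh h-h\|^2-\|h-\Pi h\|^2$. Choose $\mathcal W$ to contain the entries of $\psi$. Then $F(\psi,w)$ is the Bayes risk under $h=\psi\T\theta$, $\theta\sim N(0,I)$. By (i), the rule $Ay$ has risk $V(w)$ at every $h$, so $F\le V$.

Conversely, $G-\Sigma_0^2=O\T\Sigma UU\T\Sigma O\succeq0$. The square root is operator monotone, so $\Lambda_0=G^{1/2}-\Sigma_0\succeq0$. On the smallest $\mathcal W$, take the prior covariance $\Lambda=tUU\T+O\Lambda_0O\T$. Its Bayes risk is
\[
\tr\{\Sigma-\Sigma(\Sigma+\Lambda)^{-1}\Sigma\}-\tr\Lambda_0 .
\]
As $t\to\infty$, $(\Sigma+\Lambda)^{-1}\to OG^{-1/2}O\T$, and this risk tends to \eqref{eq:closed}.

For general $w$, take finitely valued $w_n\uparrow w$, uniformly if $w$ is bounded. Part (i) follows from uniform convergence of the kernels. Part (ii) follows because $F(\psi,w_n)\uparrow F(\psi,w)$ and $V(w_n)\uparrow V(w)$. \qed

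\begin{lemma}\label{lem:J}
For $w$ with values in $[0,\infty]$, let
\[
J(w)=\E\big[\{u(Z)\T u(Z')\}^2\min\{w(Z),w(Z')\}\big]=\int_0^\infty\big\|\E\{uu\T1(w>t)\}\big\|_F^2\,dt .
\]
If $w\ge1$, then $J(w)/4\le V(w)\le2J(w)$.
\end{lemma}

\noindent\emph{Proof.}
By monotone convergence we may assume that $w$ is bounded. Write $w'=w(Z')$ and $u'=u(Z')$. Direct integration gives
\[
J_1:=\frac4\varpi\int_0^\infty\tr R_s^2\,ds=\E\Big\{(u\T u')^2\frac{2ww'}{w+w'}\Big\}\in[J,2J].
\]
Since $\ell(r)\ge r^2/2$, we have $V\ge J_1/4$. To show $V\le J_1$, it suffices to prove that $\int_0^\infty\{2r^2-\ell(r)\}\,ds\ge0$ for each $r=r_k$.

Let $\Gamma(y)=\E\{uu\T/(w^2+y)\}$. Bessel's inequality gives $\Gamma(y)^2\preceq\E\{uu\T/(w^2+y)^2\}=-\Gamma'(y)$, so $\Gamma(y)^{-1}-yI$ is nondecreasing. At $y=s^2$, its eigenvalues are $s^2r_k(s)/\{1-r_k(s)\}$. The function $r$ decreases continuously and strictly from $1$ to $0$. Its inverse therefore has the form $s(x)=b(x)\{(1-x)/x\}^{1/2}$ with $b$ nonincreasing. Hence
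\[
\int_0^\infty\{2r^2-\ell(r)\}\,ds=\int_0^1b(x)\Big(\frac{1-x}{x}\Big)^{1/2}\Big(4x-\frac{x}{1-x}\Big)dx .
\]
The last factor is positive for $x<3/4$ and negative for $x>3/4$. Replacing $b(x)$ by $b(3/4)$ thus gives the lower bound $b(3/4)(4\cdot\varpi/8-\varpi/2)=0$. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sm:upper}

We choose $\alpha$, then $\varepsilon$, then $\tau$, and finally let $N\to\infty$. Constants $K$ may depend on $\alpha,c,\kappa$ and the quantities in (C1)--(C2), but not on $\varepsilon,\tau,N$ or the law. All remainders are uniform over $\mathcal P_\kappa$. Call a function \emph{regular} if it is bounded by $K$ and varies by at most $K\tau$ on each cell.

\medskip\noindent\emph{Step 1: reduction to laws near the model.}
Let $\mathcal E$ be the event that $|\wt Q-Q|\le\tau^2/2$ on both classes in step (a), and that the pilot cell frequencies have total absolute error at most $\tau$. Hoeffding's inequality and a finite net give $\Pr(\mathcal E^c)=o(N^{-1})$. The output is bounded, so $\mathcal E^c$ contributes $o(N^{-1})$ to the regret.

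On $\mathcal E$, if step (b) returns $f^\circ$, then $Q(f^\circ)\le Q(f_{\beta^*})-\tau^2$. Let $\bar\eta$ be the cell average of $\eta$, and let $Q_0$ be the expected binary entropy of $\bar\eta$. The best cellwise constant function bounded by $2\log(1/\tau)$ has loss at most $Q_0+\tau^2$. So if the algorithm passes step (b) on $\mathcal E$, then $Q(f_{\beta^*})\le Q_0+4\tau^2$. Laws that violate this inequality have $\Reg\le o(N^{-1})$, and we now exclude them.

We have
\[
Q(f_{\beta^*})-Q_0=\E\,\mathrm{KL}(\bar\eta\,\|\,p_{\beta^*})-\E\{(\eta-\bar\eta)f_{\beta^*}\},
\]
and the last expectation is at most $\tau^2$ in absolute value. Pinsker's inequality gives $\E|\bar\eta-p_{\beta^*}|\le K\tau$. Consequently
\begin{equation}\label{eq:weak}
|\E\{(\eta-p_{\beta^*})\chi\}|\le K\tau\quad\text{for every regular }\chi .
\end{equation}

Write $f_\beta-f_{\beta^*}=\phi_{\beta^*}\T(\beta-\beta^*)+|\beta-\beta^*|^2\chi$, where $\chi$ is regular. The linear part contributes a nonnegative amount to $\E\{(p_{\beta^*}-\eta)(f_\beta-f_{\beta^*})\}$, because $\beta^*$ is a minimizer over a convex set. Strong convexity of $\log(1+e^t)$ on bounded intervals, (C2) and \eqref{eq:weak} then give, for small $\tau$,
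\[
Q(f_\beta)-Q(f_{\beta^*})\ge K^{-1}|\beta-\beta^*|^2\qquad(\beta\in\Theta).
\]
Put $x=\beta^*-\wt\beta$. It follows that $|x|\le K\tau$ on $\mathcal E$, so \eqref{eq:weak} also holds there with $p_{\wt\beta}$. It also follows that $|x|\le K\sup_\beta|\nabla_\beta(\wt Q-Q)(f_\beta)|$. For a bounded class that is Lipschitz in a parameter ranging over a compact subset of $\mathbb R^d$, the supremum of the normalized empirical process has bounded second moment \citep[Theorem 2.14.1]{vw}. Hence
\begin{equation}\label{eq:pilot}
\E|x|^2\le K/N .
\end{equation}
In Steps 2 and 3 we condition on a pilot in $\mathcal E$ that passes step (b).

\medskip\noindent\emph{Step 2: the design.}
Let $o_\tau$ denote a quantity that tends to zero with $\tau$ for fixed $\alpha$. Freeze $p_{\beta^*}$ and $\phi_{\beta^*}$ at one point of each cell, and let $\bar V(\pi)$ be the resulting criterion. By the uniform continuity of $V$, both $V(\beta^*,\pi)$ and $V(\wt\beta,\pi)$ are within $o_\tau$ of $\bar V(\pi)$, uniformly over $\pi\ge\alpha c$. For cellwise constant $\pi$, so is the empirical criterion in step (c).

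Let $\pi$ be feasible at $\beta^*$. Put $t=1-\alpha-3\alpha/c$ and $\pi'=t\pi+\alpha c$. Then $\pi'\in[\alpha c,1]$, its cost is at most $c-3\alpha$, and $w(\pi')\le w(\pi)/t$. For small $\tau$, its cell average $\bar\pi$ is therefore admissible in step (c).

In the frozen problem, $1/w$ is a concave function of $\pi$ on each cell. So for cellwise constant $\psi$,
\[
F\{\psi,w(\bar\pi)\}\le F\{\psi,w(\pi')\}\le\bar V(\pi').
\]
By Lemma~\ref{lem:A}(ii), $\bar V(\bar\pi)\le\bar V(\pi')$. Taking the infimum over $\pi$ gives
\begin{equation}\label{eq:design}
V(\wt\beta,\wh\pi)\le V^*(\beta^*)/t+o_\tau .
\end{equation}
The design $\pi'$ can be built at any $\beta$, and it stays feasible at all sufficiently close parameters. Since $V^*\le d/c$ and $t\to1$ as $\alpha\to0$, this also proves that $V^*$ is continuous.

By \eqref{eq:weak}, a record outside the pilot is reviewed with probability
\[
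\E\{(1-q)\wh\pi\}\le\E\{(1-\kappa\eta)\wh\pi\}\le c-2\alpha+K\tau\le c-3\alpha/2 .
\]
The budget is thus exceeded with exponentially small probability. We may ignore the stopping rule in step (d) at a cost of $o(N^{-1})$.

\medskip\noindent\emph{Step 3: the predictor.}
Evaluate everything at $(\wt\beta,\wh\pi)$. Put $n=N-\lfloor\alpha N\rfloor$, $r=(\eta-p)/v^{1/2}$ and $A_\varepsilon=(1-\varepsilon)A+\varepsilon\Pi$. Let $\wh H_s$ and $\wh m_s$ be the two sums in \eqref{eq:bs}, divided by $n$. Let $H_s$ and $m_s$ be their means, and set $b_s=H_s^{-1}m_s$.

The summands are bounded by $K$, and $H_s\succeq K^{-1}I$. By \eqref{eq:weak}, $|b_s|\le K\tau$. The truncation of $\wh b_s$ therefore has exponentially small probability. A second-order expansion gives, uniformly in $s\in[0,\infty]$,
\begin{equation}\label{eq:expand}
\wh b_s-b_s=H_s^{-1}(\wh m_s-m_s)-H_s^{-1}(\wh H_s-H_s)b_s+\mathrm{rem}_s,\qquad \E|\mathrm{rem}_s|^2\le K/N^2,
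\end{equation}
together with $\E|\wh b_s-b_s|^3\le KN^{-3/2}$.

Let $\wh h=v^{1/2}(\wh f-f_{\wt\beta})$. Replacing $\wh b_s$ by $b_s$ turns $\wh h$ into $h_1=A_\varepsilon r$, and $\sup|h_1|\le K\tau$. Taylor's formula gives
\[
\E Q(\wh f)-Q(f_{\wt\beta})\le\tfrac12\E\|r-\wh h\|^2-\tfrac12\|r\|^2+K\tau\|h_1\|^2+o(N^{-1}),
\]
where
\[
\E\|r-\wh h\|^2=\|r-h_1\|^2-2\langle r-h_1,\E\wh h-h_1\rangle+\E\|\wh h-h_1\|^2 .
\]
We bound these three terms in turn. By Lemma~\ref{lem:A}(i),
\[
\|r-h_1\|^2=\|r-\Pi r\|^2-\varepsilon(1-\varepsilon)\|Ar-\Pi r\|^2 .
\]
The function $N(\E\wh h-h_1)$ is regular, by \eqref{eq:expand} and because $\mu_w$ is Lipschitz in $w\ge1$ in total variation. By \eqref{eq:weak}, the inner product is at most $K\tau/N$ in absolute value.

For the last term, $\eta-q\le(1-\kappa)\eta$ gives
\[
\E\{(\wt Y-p)^2\mid Z\}\le\eta(1-p)^2+(1-\eta)p^2+\Big(\frac1{\wh\pi}-1\Big)\big\{(1-\kappa)\eta(1-\gamma p)^2+(1-\eta)\gamma^2p^2\big\}.
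\]
The right side is affine in $\eta$, has a regular slope, and equals $vw$ at $\eta=p$. The function $z'\mapsto\E A_\varepsilon(Z,z')^2$ is also regular. The first term of \eqref{eq:expand} contributes to $\wh h(z)-h_1(z)$ the centered average of $A_\varepsilon(z,Z_i)\{\wt Y_i-p(Z_i)\}/v(Z_i)^{1/2}$. The second has root mean square at most $K\tau N^{-1/2}$. So \eqref{eq:weak}, convexity of the square and Lemma~\ref{lem:A}(i) give
\[
n\,\E\|\wh h-h_1\|^2\le\E\{A_\varepsilon(Z,Z')^2w(Z')\}+K\tau+o(1)\le V(\wt\beta,\wh\pi)+K\varepsilon+K\tau+o(1).
\]

\medskip\noindent\emph{Step 4: comparison with the best model.}
Let $h_2=v^{1/2}\phi\T x$, which lies in the range of $\Pi$. Taylor's formula, \eqref{eq:weak} and $|x|\le K\tau$ give
\[
Q(f_{\beta^*})-Q(f_{\wt\beta})\ge\tfrac12\|r-\Pi r\|^2+\tfrac12\|\Pi r-h_2\|^2-\tfrac12\|r\|^2-K\tau|x|^2 .
\]
The conditional regret is therefore at most
\[
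\frac{V(\wt\beta,\wh\pi)+K\varepsilon+K\tau+o(1)}{2n}-\frac12\|\Pi r-h_2\|^2-\frac{\varepsilon(1-\varepsilon)}2\|Ar-\Pi r\|^2+K\tau(\|h_1\|^2+|x|^2).
\]
We have $\|h_1\|\le K|x|+\|\Pi r-h_2\|+\|Ar-\Pi r\|$. When $\tau$ is small relative to $\varepsilon$, the last three terms of the display thus sum to at most $K\tau|x|^2$. Averaging over the pilot and using \eqref{eq:pilot} and \eqref{eq:design},
\[
N\Reg\le\frac{V^*(\beta^*)}{2t(1-\alpha)}+K\varepsilon+o_\tau+o(1).
\]
Since $V^*\le d/c$, choosing $\alpha,\varepsilon,\tau$ in this order completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Fix $\kappa'\in(\kappa,1)$. Until Step 4, the quantities $\gamma$, $w$, $V^*$, $W^*$ and feasibility are defined with $\kappa'$ in place of $\kappa$. Put $q_0=\kappa'p$ and $\rho_0=\gamma p$.

\medskip\noindent\emph{Step 1: one perturbation for all designs.}
For bounded vector functions $\psi_1,\psi_2$ of equal length, let
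\begin{gather*}
\psi=(1-\gamma)^{1/2}\psi_1+\gamma^{1/2}\psi_2,\qquad
\mathcal I(\pi)=\E(\psi_1\psi_1\T+\pi\psi_2\psi_2\T),\\
\Phi(\pi;\psi_1,\psi_2)=\tr\big[\E(\psi\psi\T)\{I+\mathcal I(\pi)\}^{-1}\big]-\E|\psi-\Pi\psi|^2 .
\end{gather*}
Given $\pi$ and $\psi$, the choice $\psi_1=(1-\gamma)^{1/2}\psi/w$, $\psi_2=\gamma^{1/2}\psi/\{\gamma+(1-\gamma)\pi\}$ yields $\Phi=F(\psi,w)$. By Lemma~\ref{lem:A}(ii), $\sup_{\psi_1,\psi_2}\Phi\ge V(\beta,\pi)$.

The feasible designs form a convex weak$^*$ compact subset of $L^\infty(P)$, on which $\Phi$ is convex and continuous. The trace in $\Phi$ is the value of the ridge problem
\[
\min_{\mathcal K}\ \sum_k\big\|\psi^{(k)}-\mathcal K(\psi_1^{(k)},\pi^{1/2}\psi_2^{(k)})\big\|^2+\|\mathcal K\|_{\rm HS}^2 ,
\]
where superscripts index entries and $\mathcal K$ ranges over Hilbert--Schmidt operators. Multiply two pairs by $t^{1/2}$ and $(1-t)^{1/2}$, and concatenate them. The ridge objective of the new pair is the corresponding convex combination of the two objectives. For every $\pi$, its value of $\Phi$ is thus at least the convex combination of the two values. In other words, $\Phi$ is concave-like in $(\psi_1,\psi_2)$.

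Theorem 2 of \citet{fan} states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set and concave-like in its other argument. For each $\zeta>0$, there is therefore a single pair with $\Phi\ge V^*-\zeta$ at all feasible $\pi$. Fix this pair.

\medskip\noindent\emph{Step 2: information in a sequential scheme.}
Let $\theta$ have independent coordinates with a smooth, symmetric, compactly supported density of Fisher information one and variance at most $1+\zeta'$. A smoothly truncated and rescaled normal density has these properties. Define $\Pr(S=1\mid Z)=q_\theta$ and $\Pr(Y=1\mid S=0,Z)=\rho_\theta$ by
\[
q_\theta=q_0+\Big\{\frac{q_0(1-q_0)}{N}\Big\}^{1/2}\psi_1\T\theta,\qquad
\rho_\theta=\rho_0+\Big\{\frac{\rho_0(1-\rho_0)}{N(1-q_0)}\Big\}^{1/2}\psi_2\T\theta .
\]
We have $(1-q_0)\rho_0(1-\rho_0)=\gamma v$ and $(1-\rho_0)^2q_0(1-q_0)=(1-\gamma)v$. With $h=\psi\T\theta$, it follows that
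\[
\eta_\theta=q_\theta+(1-q_\theta)\rho_\theta=p+(v/N)^{1/2}h+O(N^{-1}).
\]
Since $\kappa'>\kappa$, these laws lie in $\mathcal P_N(\beta)$ for large $N$.

Consider any procedure. Under the prior mixture, the expected number of reviewed records with $S=0$ and $Z\in E$ is at most $N\int_E(1-q_0)\,dP$, because $\E\theta=0$. It therefore equals $N\int_E(1-q_0)\pi_N\,dP$ for some design $\pi_N$. The budget makes $\pi_N$ feasible.

The selection probabilities do not involve $\theta$. So the score of the whole transcript is the sum of the Bernoulli scores of the $S_i$ and of the revealed $Y_i$. These are martingale differences, since an unrevealed response is independent of the history given the covariates and surrogates. The prior mean of the Fisher information is hence $\mathcal I(\pi_N)+o(1)$. The van Trees inequality \citep{gill} bounds the mean squared error matrix below by the inverse of the sum of this mean and the prior information. For every estimator $\wh\theta$,
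\begin{equation}\label{eq:vt}
\E(\wh\theta-\theta)(\wh\theta-\theta)\T\succeq\{I+\mathcal I(\pi_N)+o(1)\}^{-1}.
\end{equation}

\medskip\noindent\emph{Step 3: the loss.}
Clip $\wh f$ to $f_\beta\pm KN^{-1/2}$, with $K$ so large that this interval contains the log-odds of every $\eta_\theta$. By convexity, clipping cannot increase $Q$. With $\wh h=(Nv)^{1/2}(\wh f-f_\beta)$, Taylor's formula gives, uniformly,
\[
2N\{Q(\wh f)-Q(f_\beta)\}=\|\wh h-h\|^2-\|h\|^2+o(1).
\]
By (C2), $Q(f_{\beta'})-Q(f_\beta)\ge K^{-1}|\beta'-\beta|^2-KN^{-1/2}|\beta'-\beta|$. Parameters farther than a constant multiple of $N^{-1/2}$ from $\beta$ are thus worse than $\beta$. For closer ones, the expansion above applies with $\wh h$ within $o(1)$ of the range of $\Pi$. Since $\beta$ is interior, $2N\{Q(f_{\beta^*})-Q(f_\beta)\}=-\|\Pi h\|^2+o(1)$. Hence
\begin{equation}\label{eq:loss}
2N\{Q(\wh f)-Q(f_{\beta^*})\}=\|\wh h-h\|^2-\|h-\Pi h\|^2+o(1).
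\end{equation}
Project $\wh h$ onto the span of the entries of $\psi$, write the result as $\psi\T\wh\theta$, and apply \eqref{eq:vt}. The prior mean of $2N\Reg$ is at least
\[
\Phi(\pi_N;\psi_1,\psi_2)-\zeta'\,\E|\psi-\Pi\psi|^2-o(1).
\]
Letting $N\to\infty$, then $\zeta'\to0$, then $\zeta\to0$ gives the bound $V^*$. For a prescribed design, $\pi_N=\pi$. Taking the supremum over pairs then gives $V(\beta,\pi)$.

For a plug-in procedure, replace $\wh\beta$ by $\beta$ when it is far, instead of clipping. Then \eqref{eq:loss} equals $\|\wh h-\Pi h\|^2+o(1)$. The same argument applies with $\Phi$ replaced by
\[
\tr\big[\E\{(\Pi\psi)(\Pi\psi)\T\}\{I+\mathcal I(\pi)\}^{-1}\big].
\]
To bound its supremum at a given $\pi$, take $\psi=t\min(w,w_0)u$, split as in Step 1, and put $\Omega=\E\{\min(w,w_0)uu\T\}$. The value is at least $\tr\{t^2\Omega^2(I+t^2\Omega)^{-1}\}$. Letting $t\to\infty$ and then $w_0\to\infty$ gives $\E(aw)$, and hence the bound $W^*$.

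\medskip\noindent\emph{Step 4: return to $\kappa$.}
Let $t=(1-\kappa')/(1-\kappa)$. Then $w_{\kappa'}(\pi)\ge t\,w_\kappa(\pi)\ge t^2w_\kappa(t\pi)$. Moreover, $t\pi$ is feasible for $\kappa$ whenever $\pi$ is feasible for $\kappa'$. Each of the three bounds for $\kappa'$ is thus at least $t^2$ times the corresponding bound for $\kappa$. Let $\kappa'\downarrow\kappa$. \qed

\subsection{Proof of Theorem \ref{th:law}}

The design $\pi_\xi$ satisfies $\max(1,1/\xi)\le w\le1+1/\xi$. Since $\E(u\T u')^2=d$, Lemma~\ref{lem:J} gives
\begin{equation}\label{eq:sandwich}
\max\{d,\ J(1/\xi)/4\}\le V(\beta,\pi_\xi)\le2d+2J(1/\xi).
\end{equation}
Likewise $\max\{d,\E(a/\xi)\}\le\E(aw)\le d+\E(a/\xi)$. By the Cauchy--Schwarz inequality, the minimum of $\E(a/\xi)$ is $(\E a^{1/2})^2/\bar c$. This proves the bounds on $W^*$.

For the lower bound on $V^*$, fix $\xi$ and let $y_j=\inf\{t:\Pr(1/\xi\le t)>2^{-j}\}$ for $j\ge1$. If $t<y_j$, then $\|\E\{uu\T1(1/\xi>t)\}\|_F\ge e_j$. The $y_j$ are nonincreasing and the $e_j$ are nondecreasing, so
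\[
J(1/\xi)\ge\sum_{j\ge1}y_j(e_j^2-e_{j-1}^2)\ge\sum_{j\ge1}y_j(e_j-e_{j-1})^2 .
\]
Also $\Pr(\xi\ge1/y_j)\ge2^{-j}$, which gives $\bar c\ge\E\xi\ge\sum_{j\ge1}2^{-j-1}/y_j$. By the Cauchy--Schwarz inequality,
\[
2\bar c\,J(1/\xi)\ge\Big\{\sum_{j\ge1}2^{-j/2}(e_j-e_{j-1})\Big\}^2=(1-2^{-1/2})^2L^2 .
\]
Since $(1-2^{-1/2})^2/8>1/94$, the lower bound follows from \eqref{eq:sandwich}.

For the upper bound, write $\xi=\sum_{j\ge1}t_jg_{j-1}$ with $t_j=\bar c\,2^{j/2}e_j/(2L)$. Then $\E\xi\le\sum_jt_j2^{1-j}=\bar c$, and $t_j\to\infty$ because $e_j\to d^{1/2}$. Given $t>0$, let $j\ge0$ be the least index with $t_{j+1}\ge2/t$. On $\{1/\xi>t\}$ we have $t_{j+1}g_j\le\xi<t_{j+1}/2$. Hence $1(1/\xi>t)\le2(1-g_j)$ and
\[
\|\E\{uu\T1(1/\xi>t)\}\|_F\le2e_j .
\]
This bound is zero if $j=0$, and $j\ge1$ forces $t<2/t_j$. Therefore
\[
J(1/\xi)\le\sum_{j:\,e_j>0}\frac{8e_j^2}{t_j}=\frac{16L^2}{\bar c},
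\]
and \eqref{eq:sandwich} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:rule}}

The maximizer $B$ is positive definite. Otherwise, take a unit vector $x$ in its kernel. The matrix $(1-t^2)^{1/2}B+txx\T$ has Frobenius norm one. Its second term raises $\E a_B^{2/3}$ by at least a constant times $t$, while the rescaling costs $O(t^2)$, a contradiction for small $t$.

The Lagrange condition therefore gives $\E(a_B^{-1/3}uu\T)=M^{1/3}B$, with the integrand taken to be zero where $u=0$. The minimum of two numbers is at most their geometric mean, so
\begin{equation}\label{eq:geom}
J(1/\xi)\le\big\|\E(\xi^{-1/2}uu\T)\big\|_F^2 .
\end{equation}
For the stated $\xi$, the right side equals $M/\bar c$. The first claim now follows from \eqref{eq:sandwich}.

Next, let $B\succeq0$ be any matrix with $\|B\|_F=1$, and let $a_B^\downarrow$ be the decreasing rearrangement of $a_B$ on $(0,1)$. Then
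\[
\int_{2^{-j}}^1a_B^\downarrow\le\E\{(1-g_j)a_B\}=\tr\big[B\,\E\{(1-g_j)uu\T\}\big]\le e_j .
\]
Jensen's inequality on each interval $(2^{-j},2^{1-j})$ gives, for $0<\nu<1$,
\begin{equation}\label{eq:dyadic}
\E a_B^\nu\le\sum_{j\ge1}2^{-j(1-\nu)}e_j^\nu .
\end{equation}
Take $\nu=2/3$, and split the sum at $m=\lceil\log_2(2+d/L^2)\rceil$. H\"older's inequality for $j\le m$ and the bound $e_j\le d^{1/2}$ for $j>m$ yield
\[
M^{1/3}\le m^{1/3}L^{2/3}+4(2^{-m}d)^{1/3}\le5m^{1/3}L^{2/3}.
\]
This is the first inequality in \eqref{eq:compare}. For the second, $a_B\le|u|\,|Bu|$ and $\E|Bu|^2=1$, so H\"older's inequality gives $\E a_B^{2/3}\le(\E|u|)^{2/3}$. For the third, take $B=d^{-1/2}I$ and $\nu=1/2$ in \eqref{eq:dyadic}. The Cauchy--Schwarz inequality gives $d^{-1/4}\E a^{1/2}\le\{(1+\sqrt2)L\}^{1/2}$, and $(1+\sqrt2)^2<6$. The final assertion follows from the first inequality and Theorem~\ref{th:law}. \qed

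\subsection{Proof of Proposition \ref{pr:gauss}}

For $\nu\in[0,1]$, we have $\E e^{\nu\sigma Z}=\{1+o(1)\}e^{\nu^2\sigma^2/2}$. Hence $\E a^\nu=\{1+o(1)\}e^{-\nu(1-\nu)\sigma^2/2}$. In particular, $(\E a^{1/2})^2\sim e^{-\sigma^2/4}$ and $M\sim e^{-\sigma^2/3}$. The terms $d=1$ in Theorems~\ref{th:law} and \ref{th:rule} are negligible, because $\bar c\le e^{-\sigma^2}$. By the last inequality in \eqref{eq:compare}, the logarithm in the first is $O(\sigma^2)$. The claims about $W^*$ and $V^*$ follow.

For $\xi=\bar c\,a^\nu/\E a^\nu$, inequality \eqref{eq:geom} gives
\[
\bar c\,J(1/\xi)\le\E a^\nu\,(\E a^{1-\nu/2})^2\sim e^{(3\nu^2/4-\nu)\sigma^2}.
\]
Conversely, choose $t$ so that $\{1/\xi>t\}=\{Z<(1-\nu/2)\sigma\}$. Then $\bar c\,t\sim e^{(\nu^2-\nu)\sigma^2}$ and $\E\{a1(1/\xi>t)\}=e^{-\nu^2\sigma^2/8+o(\sigma^2)}$. The bound $J(1/\xi)\ge t\,[\E\{a1(1/\xi>t)\}]^2$ gives the same exponent. Apply \eqref{eq:sandwich}, and note that $3\nu^2/4-\nu=-1/3+(3/4)(\nu-2/3)^2$. \qed

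\end{document}
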